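# Lazy STaR-Bets: How Many Recalculations Does a Tight Confidence Interval Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betting gives finite-sample confidence intervals for the mean of a bounded random variable. A bet fixed in advance yields the one-sided width $\sigma\sqrt{2\log(1/\delta)/n}$. Recalculating the bet after every observation does better, and can even reach the Gaussian width. We determine the trade-off between these two extremes. With $K$ recalculations, the best width is $\sigma w/\sqrt n$, where $w^2\approx2\log\frac1\delta-KM^{-1}(T/K)$, $T=\log(2\log\frac1\delta)$, and $M$ is an explicit power series. The error is uniform in $K$, and is of lower order than the remaining gap to the Gaussian value whenever that gap is large. The lower bound holds for every strategy, and a lazy version of the STaR rule attains it. In particular, $\Theta((\log\log\frac1\delta)^2)$ recalculations are necessary and sufficient to match the Gaussian interval up to a constant factor in $\delta$. For fixed $\delta$, the optimal excess width is $\Theta(1/K)$.

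## 1 Introduction

Given i.i.d. observations $X_1,\dots,X_n\in[0,1]$ with mean $\mu$ and variance $\sigma^2>0$, we want a bound $\hat m$ that is close to $\mu$ and satisfies $\mathbb P\{\hat m\le\mu\}\ge1-\delta$. Upper bounds follow by symmetry. The betting approach gambles against each candidate mean, and discards the candidate if the wealth reaches $1/\delta$.

Let $\Phi$ and $\varphi$ be the standard normal CDF and density. Throughout, $\delta\le0.1$ and
$$a=\sqrt{2\log\tfrac1\delta},\qquad z=\Phi^{-1}(1-\delta),\qquad T=\log a^2,\qquad\text{so that}\quad z^2=a^2-T+O(1).\tag{1}$$
In units of $\sigma/\sqrt n$, a constant bet gives width $a$, and the Gaussian benchmark is $z$.

Voráček and Orabona [1] proposed to recalculate the bet in each round from the wealth still missing and the time still left. They showed that this STaR rule never hurts for Hoeffding-type bets, and asked how much it helps. Martinez-Taboada and Ramdas [2] then reached the width $z$ with another rule, also recalculated in each round. So recalculation is worth about $T$ in squared width. We ask how much of this a limited number of recalculations can deliver.

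**Contributions.** We prove a lower bound for all strategies that change their bet at most $K$ times, either on a schedule or at data-dependent times (Theorem 1). We match it in both cases by applying the STaR rule at suitable moments (Theorem 2). This also quantifies the gain from the STaR rule: $T^2$ applications recover all of $T$ except a constant. Finally, we find the optimal dependence on $K$ at any fixed confidence level (Theorem 4).

## 2 Related Work

Betting intervals of width $a$ are due to Waudby-Smith and Ramdas [3] and to [1]. The gap between $a$ and $z$ is the "missing factor" of Chernoff-type inequalities [4].

The closest work is [2]. Besides attaining the width $z$, it identifies the continuous limit of STaR as a Bessel process of dimension zero, and explains why STaR is not exactly efficient. Horizon-aware betting is treated as a control problem in [5, 6]. For independent data, the width $z$ is also attained by methods that do not bet sequentially [7, 8]. To our knowledge, none of these works limits the number of changes of the bet.

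We borrow several ideas. Conditioning on the end of the path is standard in the study of insider portfolios [9]. Here it leads to the problem of resetting an Ornstein–Uhlenbeck process. For that problem, the optimality of threshold rules is known from remote estimation [10, 11], and a factor 3 between periodic and triggered sampling appears in [12] and in discrete hedging [13]. Theorem 4 uses the goal-reaching value function of [14, 15], the bet of [2], and a time grid of the kind used in [16].

## 3 A Brownian Betting Game

For the candidate $m=\mu-h\sigma/\sqrt n$, the partial sums of $(X_i-m)/(\sigma\sqrt n)$ converge to a Brownian motion $Y$ with drift $h$ on $[0,1]$. In the limiting game we choose predictable bets $\lambda_t$, and the wealth obeys $dW=W\lambda\,dY$ with $W_0=1$. Write $\tau=1-t$ for the remaining time and $s=\log(1/\tau)$ for the *log-time*.

Let $\mathbb P^x$ be the law given $Y_1=x$, which does not depend on $h$. Under $\mathbb P^x$, $Y$ is a Brownian bridge with drift $b=(x-Y)/\tau$. Thus, for a Brownian motion $B$ in log-time,
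$$dY=b\,dt+\sqrt\tau\,dB,\qquad db=-dB/\sqrt\tau .$$
Put $u=\sqrt\tau(\lambda-b)$ and $A_s=\int_0^su^2\,ds'=\int_0^t(\lambda-b)^2dt'$. Itô's formula gives, as long as $W>0$,
$$2\log W_t+\tau b_t^2=x^2+2\int_0^su\,dB+s-A_s.\tag{2}$$
Moreover, while the bet is unchanged,
$$du=-\tfrac u2\,ds+dB.\tag{3}$$

The rest of this section is only motivation. By (2) and (3), a stretch with a constant bet earns the increase of $u^2$ over that stretch. Only endpoints $x$ near the rejection threshold matter, so the bettor can act as if $x$ were known, and a recalculation resets $u$ to $0$. This works until log-time $T$, when the remaining signal $a\sqrt\tau$ drops to 1.

**Scenario 1, scheduled recalculations.** Resetting every $T/K$ units of log-time earns $y=1-e^{-T/K}$ per reset on average.

**Scenario 2, adaptive recalculations.** Resetting whenever $u^2$ reaches $y$ earns $y$ per reset. We choose $y$ so that the mean waiting time is $T/K$.

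## 4 Testing and Confidence Intervals with $K$ Recalculations

We use the test process of [1]:
$$W_0=1,\qquad W_i=W_{i-1}\bigl(1+\ell_i(X_i-m)\bigr),\qquad \ell_i\in\bigl[\tfrac1{m-1},\tfrac1m\bigr]\text{ predictable}.$$
The candidate $m$ is rejected if some $W_i\ge1/\delta$. Otherwise we allow rejection with probability $\delta W_n$, which is the last-round randomization of [1].

**Definition 1.** An *adaptive $K$-strategy* has $\ell_{i+1}\ne\ell_i$ for at most $K$ indices $i$. It is *scheduled* if these indices lie in a set of size $K$ fixed in advance. The strategy may be randomized and may know the law of the data.

**Definition 2.** Let $\pi_n(h)$ be the supremum, over $K$-strategies of the given kind, of the probability of rejecting $\mu-h\sigma/\sqrt n$. The *optimal width* is
$$w_K=\inf\{h>0:\ \limsup\nolimits_n\pi_n(h)\ge\tfrac12\}.$$

A candidate below the confidence bound must have been rejected. Hence any bound built from $K$-strategies has median distance at least $(w_K-o(1))\sigma/\sqrt n$ from $\mu$.

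The two scenarios lead to the functions
$$M(y)=\sum_{k\ge1}\frac{y^k}{k}\quad\text{(scheduled)},\qquad M(y)=\sum_{k\ge1}\frac{y^k}{k\,(2k-1)!!}\quad\text{(adaptive)}.$$
In either case, for $K\ge1$, define
$$y=M^{-1}(T/K),\qquad G=Ky,\qquad D=T-G,\qquad\omega=1+\sqrt D .$$
Here $G$ will be the part of $T$ that is gained, and $D$ the part that remains. We have
$$Ky^2\le6D,\qquad D\asymp\min\{T,\,T^2/K\}.\tag{4}$$
The first claim follows from $D=K(M(y)-y)$. For the second, $D/T=1-y/M(y)$ is an increasing function of $T/K$ that is at most 1 and is asymptotically linear at 0.

**Theorem 1.** *There is an absolute constant $C$ such that, for every law on $[0,1]$ with $\sigma>0$, every $\delta\le0.1$, every $K\ge1$ and both kinds of strategies,*
$$w_K^2\ge z^2+D-C(1+\sqrt D).$$

The proof is in Appendix A.

## 5 Lazy STaR-Bets Algorithm

Let $R=\log\frac1{\delta W}$ be the missing log-wealth in the Brownian game. If we keep the bet $\lambda>0$ until the end, then $W_1\ge1/\delta$ exactly when $Y_1\ge U$, where
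$$U=Y+\frac R\lambda+\frac{\lambda\tau}2 .$$
The STaR bet $\lambda=\sqrt{2R/\tau}$ minimizes $U$, as observed in [1]. We measure how stale the current bet is by
$$v=\frac{\lambda\sqrt\tau}2-\frac R{\lambda\sqrt\tau},\qquad\text{which satisfies}\quad(U-Y)^2=2R\tau+\tau v^2.\tag{5}$$

> **Algorithm 1: Testing with Lazy STaR-Bets**
>
> **Require:** $X_1,\dots,X_n$, $m\in[0,1)$, $\delta$, $K$, $\hat\sigma>0$. Set $R\gets\log\frac1\delta$ and $\lambda\gets a$.
>
> **For** $i=1,\dots,n$:
> 1. $\ell\gets\min\{1,\lambda/(\hat\sigma\sqrt n)\}$ and $R\gets R-\log(1+\ell(X_i-m))$.
> 2. If $R\le0$, reject $m$ and halt.
> 3. $\tau\gets1-i/n$. If $i<n$ and a recalculation is due, $\lambda\gets\sqrt{2R/\tau}$.

There are two timetables, each with at most $K$ recalculations.

- **Scheduled.** A recalculation is due when the log-time passes $jT/K$, for $j=1,\dots,K$.
- **Adaptive.** Let $T_1=T-\sqrt T$. Before log-time $T_1$, a recalculation is due whenever $v^2\ge y$, up to $K_1=\lfloor KT_1/T\rfloor$ times. If $K\ge T\ge16$, one is also due at each of $\lfloor K/\sqrt T\rfloor$ equally spaced log-times, the first being $T_1$ and the last $T$.

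We take $\hat\sigma$ to be any consistent estimate of $\sigma$ that is independent of the sample, for example one computed from $o(n)$ observations set aside. We run the test on all multiples of $\omega\hat\sigma/(a\sqrt n)$ in $[0,1)$. Let $\hat m$ be the largest grid point that is rejected together with all smaller ones, or $0$ if there is none.

**Theorem 2.** *For both timetables, every $n$ and every law on $[0,1]$, we have $\mathbb P\{\hat m\le\mu\}\ge1-\delta$. Moreover, there is $h=h(K,\delta)$ with*
$$h^2\le z^2+D+C(1+\sqrt D),$$
*where $C$ is absolute, such that whenever $\sigma>0$ we have $w_K\le h$ and $\liminf_n\mathbb P\{\mu-\hat m\le h\sigma/\sqrt n\}\ge\frac12$.*

The proof is in Appendix B. Theorems 1 and 2, together with (1) and (4), give the trade-off.

**Corollary 3.** *Uniformly in $K$ and $\delta$, $w_K^2=z^2+D+O(1+\sqrt D)$. In particular, as $\delta\to0$:*

1. *The best $K$-strategy closes a fraction $G/T+o(1)$ of the gap $a^2-z^2$.*
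2. *If $T\ll K\ll T^2$, then $w_K^2-z^2\sim T^2/(2K)$ for scheduled strategies, and $w_K^2-z^2\sim T^2/(6K)$ for adaptive ones.*
3. *$w_K^2\le z^2+O(1)$ if and only if $K=\Omega\bigl((\log\log\frac1\delta)^2\bigr)$.*

Adding a constant to $z^2$ amounts to dividing $\delta$ by a constant. The fraction $G/T$ takes the following values.

| $K/T$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| scheduled | 0.25 | 0.43 | 0.63 | 0.79 | 0.88 |
| adaptive | 0.62 | 0.76 | 0.86 | 0.92 | 0.96 |

At a fixed level such as $\delta=0.05$, the error term in Corollary 3 hides the dependence on $K$. The next result, proved in Appendix C, covers this regime.

**Theorem 4.** *For every $\delta\le0.1$ there are $c_\delta,C_\delta>0$ such that, for every law on $[0,1]$ with $\sigma>0$, every $K\ge1$ and both kinds of strategies,*
$$z+\frac{c_\delta}K\le w_K\le z+\frac{C_\delta}K .$$

**Conclusions:** No bounded number of recalculations reaches the Gaussian width. Still, a number that is independent of $n$ and grows very slowly with $1/\delta$ comes close, and up to the error in Corollary 3 no rule uses them better than STaR. Our width results take $n\to\infty$ with $K$ fixed, so they do not literally cover the every-round algorithm of [1]. We have not optimized the constants, and the sharp constant in Theorem 4 remains open.

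## A Proof of Theorem 1

In Appendices A and B, $C$ denotes absolute constants that may change from line to line. Terms $o(1)$ refer to $n\to\infty$ with everything else fixed. We use the exponential maximal inequality: for a continuous local martingale $N$ with $N_0=0$, with probability at least $1-e^{-k}$,
$$N_s\le\frac{\langle N\rangle_s}{2\omega}+\omega k\quad\text{for all }s.\tag{6}$$

We first show that a step function cannot follow the drift of the bridge.

**Lemma 5.** *Let $\lambda$ be a bounded predictable step process with at most $K$ changes, which occur at fixed times in the scheduled case. For all $x$ and $k\ge0$, with $\mathbb P^x$-probability at least $1-e^{-k}$,*
$$A_s\ge s-G-\omega(C+k)\quad\text{for all }s\le T.$$

*Proof.* Put $\gamma=1/M'(y)$ and $\kappa=y-\gamma M(y)$. By convexity $0\le\kappa\le y$, and by definition $\gamma T+K\kappa=G$. We construct a continuous local martingale $N$ with $\langle N\rangle\le4A$ and
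$$s-A_s\le G+C\omega+\max_{r\le s}N_r\quad\text{for all }s\le T.\tag{7}$$

*Adaptive case.* The generator of (3) is $\mathcal Lf=\frac12f''-\frac u2f'$. Since $\mathcal Lu^{2j}=j(2j-1)u^{2j-2}-ju^{2j}$, the series for $M$ telescopes:
$$\mathcal L[M(u^2)]=1.\tag{8}$$
The function $F(r)=r-\gamma M(r)$ is concave, with maximum $\kappa$ at $r=y$. Let $f(u)=F(\min\{u^2,y\})$. Then $f'$ is Lipschitz, $0\le f\le\kappa$, and $|f'(u)|\le2|u|$.

For $u^2<y$ we have $\mathcal Lf=1-u^2-\gamma$. Letting $u^2\uparrow y$ gives $1-y-\gamma=2yF''(y)\le0$. So for $u^2>y$ we have $\mathcal Lf=0\ge1-u^2-\gamma$. Itô's formula on each of the at most $K+1$ stretches gives
$$s-A_s\le\gamma T+(K+1)\kappa-\int_0^sf'(u)\,dB .$$
This implies (7), because $\kappa\le y\le C\omega$ by (4).

*Scheduled case.* Cut $[0,T]$ at the change times and at the multiples of $\omega$. This gives at most $K+1+T/\omega$ cells $[s_{j-1},s_j]$, of lengths $\Delta_j\le\omega$. On the $j$th cell let $g=1-e^{s-s_j}$. By (3),
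$$d[g(u^2-1)]=(1-u^2)\,ds+2gu\,dB.$$
So the integral of $1-u^2$ over the cell is at most $1-e^{-\Delta_j}-\int2gu\,dB$. The tangent at $T/K$ gives $1-e^{-\Delta_j}\le\gamma\Delta_j+\kappa$. With $N=-\int2gu\,dB$, we obtain
$$s_j-A_{s_j}\le G+y(1+T/\omega)+N_{s_j}.$$
Comparing coefficients shows $yM(y)\le2(M(y)-y)$, that is, $Ty\le2D$. Hence $y(1+T/\omega)\le3\omega$. Inside a cell, $s-A_s$ grows by at most $\omega$. This proves (7).

*Conclusion.* By (6) and (7), with probability at least $1-e^{-k}$,
$$(1+2/\omega)A_s\ge\bigl(s-G-\omega(C+k)\bigr)_+\quad\text{for all }s\le T.$$
The right side is at most $D$, so dividing it by $1+2/\omega$ lowers it by at most $2D/\omega\le2\omega$. ∎

Next, we place the discrete game inside the Brownian one. This needs no restriction on the size of the bets.

**Lemma 6.** *Fix $h>0$ and, for each $n$, a $K$-strategy for $m=\mu-h\sigma/\sqrt n$. There are $h_n\to h$, $\epsilon_n\to0$ and $\Lambda_n\to\infty$ such that for large $n$ the Brownian game on $[0,\infty)$ with drift $h_n$ admits bets $\lambda$ and stopping times $0=S_0\le\dots\le S_n$ with the following properties.*

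1. *$(W_{S_i})_{i\le n}$ has the law of the strategy's wealth, and $W$ is constant after $S_n$.*
2. *The event $\Omega_n=\{\max_i|S_i-i/n|<\epsilon_n\}$ has probability tending to 1.*
3. *There is a process $\bar\lambda$ as in Lemma 5 such that on $\Omega_n$, for all functions $f$ with $|f|\le\Lambda_n$ and all $t\le\min\{S_n,1\}$ with $W_t>0$,*
$$\int_0^t(\lambda-f)^2\ge\int_0^t(\bar\lambda-f)^2-o(1),$$
*where the $o(1)$ is deterministic.*

*Proof.* Let $\xi=(X_1-m)/(\sigma\sqrt n)$. By Taylor expansion, $n(\mathbb Ee^{-2\theta\xi}-1)\to2\theta(\theta-h)$ for every $\theta$. So there are $h_n\to h$ with $\mathbb Ee^{-2h_n\xi}=1$.

Apply Skorokhod's randomized two-point embedding repeatedly to the martingale $e^{-2h_nY}$. We get stopping times for which the pairs $(S_i-S_{i-1},Y_{S_i}-Y_{S_{i-1}})$ are i.i.d., with second coordinate distributed as $\xi$. On $[S_{i-1},S_i]$, the process $\chi_t=\sigma\sqrt n(Y_t-Y_{S_{i-1}})$ stays in $[-m,1-m]$. Wald's identity gives $\mathbb ES_1=h/(nh_n)$. Also $\mathbb ES_1^2=O(n^{-2})$, since $S_1$ is at most the exit time from an interval of length $O(n^{-1/2})$. Kolmogorov's maximal inequality now gives item 2.

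On $(S_{i-1},S_i]$ set $W_t=W_{S_{i-1}}(1+\ell_i\chi_t)$. This gives item 1, with $\lambda_t=\sigma\sqrt n\,\ell_i/(1+\ell_i\chi_t)$.

Let $\bar\lambda_t$ be $\sigma\sqrt n\,\ell_i$ clipped to $[-\Lambda_n,\Lambda_n]$, kept constant after $S_n$. If $\ell_i\neq0$, the numbers $\lambda_t$ and $\sigma\sqrt n\,\ell_i$ have the same sign, and their reciprocals differ by at most $1/(\sigma\sqrt n)$. Their clipped values therefore differ by at most $\Lambda_n^2/(\sigma\sqrt n)$. Clipping $\lambda$ can only bring it closer to $f$. So item 3 holds with error $4\Lambda_n^3/(\sigma\sqrt n)$.

In the scheduled case, with change rounds $i_j$, replace $\bar\lambda$ by the process that copies its current value at time $0$ and at the fixed times $i_j/n+\epsilon_n$. On $\Omega_n$ the two differ on a set of measure at most $2K\epsilon_n$, which adds $8K\Lambda_n^2\epsilon_n$ to the error. Both errors vanish if $\Lambda_n\to\infty$ slowly enough. ∎

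*Proof of Theorem 1.* We may assume that $\delta$ is below a small absolute constant, since otherwise the claim is trivial for large $C$. Let $h$ satisfy $\limsup_n\pi_n(h)\ge\frac12$. By (1), it suffices to show $h^2\ge a^2-G-C\omega$, so we may assume $h\le a$. Apply Lemma 6 to nearly optimal strategies. Let $t_*=1-a^{-2}$, which is log-time $T$, and let $W^*=\max_{t\le t_*}W_t$.

**After $t_*$.** Let $p$ be $\delta W$ stopped when it hits 1. The rejection probability is at most $\mathbb E\,p_{1+a^{-2}}+o(1)$. The process $\sqrt{p_t}\,e^{-h_n^2t/2}$ is a supermartingale, because $\lambda h_n/2-\lambda^2/8\le h_n^2/2$. Since $p\le\sqrt p$, we get
$$\pi_n(h)\le\mathbb E\min\{1,C\sqrt{\delta W^*}\}+o(1).\tag{9}$$

**Before $t_*$.** Condition on $Y_1=x$, and let $\bar A$ be the process $A$ computed from $\bar\lambda$. Item 3 with $f=b$ shows that $A_s\ge\bar A_s-1$ for all $s\le T$ before bankruptcy, outside an event of unconditional probability $o(1)$.

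Apply Lemma 5 to $\bar\lambda$, and (6) to $\int u\,dB$. Outside a further event of $\mathbb P^x$-probability at most $2e^{-k}$, (2) gives for all $t\le t_*$
$$2\log W_t\le x^2+s-(1-1/\omega)A_s+2\omega k\le x^2+G+\omega(C_0+3k).$$
Here $C_0$ is absolute, and we used $(s-G)/\omega\le D/\omega\le\omega$.

**Averaging over $x$.** Let $x_0=(a^2-G-C_0\omega)^{1/2}$, so that $x_0\ge a/2$. For $|x|<x_0$, put $d=x_0^2-x^2\ge x_0(x_0-|x|)$ and $k=d/(6\omega)$. The last display then reads $\sqrt{\delta W^*}\le e^{-d/8}$. So such an $x$ contributes at most $Ce^{-d/(8\omega)}$ to (9). Integrating against the $N(h_n,1)$ density and letting $n\to\infty$,
$$\tfrac12\le\Phi(h-x_0)+\Phi(-x_0)+C\omega/x_0\le\Phi(h-x_0)+C\omega/a .$$
Since $\omega/a$ is small, $h\ge x_0-C\omega/a$. Hence $h^2\ge a^2-G-C\omega$. ∎

## B Proof of Theorem 2

We first analyze Algorithm 1 in the Brownian game.

**Proposition 7.** *For both timetables, the algorithm rejects whenever $Y_1\ge a$. If $x<a$ and $d=G-2a(a-x)>0$, then*
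$$\mathbb P^x\{\text{no rejection}\}\le C(\omega/d)^4.$$

*Proof.* The quantity $U$ starts at $a$ and is constant between recalculations. By (5), a recalculation resets $v$ to $0$ and lowers $U$ by at least $\tau v^2/(2(U-Y))$. If there is no rejection, then $U>Y_1$ at time 1. This proves the first claim.

Now let $x<a$, and work on the event of no rejection. The *deficit* $H=2a(U-x)$ starts at $G-d$, never increases, and stays positive. Put
$$q=a\sqrt\tau=e^{(T-s)/2},\qquad\beta=\sqrt\tau(b-x).$$
Under $\mathbb P^x$, $\beta$ is a centered Gaussian process with variance at most 1. Also $q\ge1$ for $s\le T$. Since $U-Y=\tau x+\sqrt\tau\beta+H/(2a)$,
$$\text{each recalculation lowers $H$ by at least }\ \frac{v^2}{1+(|\beta|+H)/q}.\tag{10}$$
Moreover $v=u-H/(2q)$. So, by (3), between recalculations
$$dv=-\Bigl(\frac v2+\frac H{2q}\Bigr)ds+dB.\tag{11}$$

**Equally spaced recalculations.** Suppose that the bet is set at log-times $s_0<\dots<s_J=T$ with spacing $\Delta$. Let $\epsilon=1-e^{-\Delta}$, and let $H_j$ be the deficit just after $s_j$. Solving (11), the value of $v$ just before $s_j$ is
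$$\sqrt\epsilon\,\eta_j-\frac{\epsilon H_{j-1}}{2q_j},\qquad\text{where}\quad\eta_j=\epsilon^{-1/2}\int_{s_{j-1}}^{s_j}e^{-(s_j-s)/2}\,dB .$$
Under $\mathbb P^x$, the $\eta_j$ are independent standard normals. For $\alpha,\alpha'\ge0$ we have $(|\eta|-\alpha)_+^2/(1+\alpha')\ge\eta^2-2\alpha|\eta|-\alpha'\eta^2$. So (10) yields
$$H_j\le(1+\alpha_j)H_{j-1}-\epsilon\eta_j^2\Bigl(1-\frac{|\beta_j|}{q_j}\Bigr),\qquad\alpha_j=\frac{\epsilon(|\eta_j|+\eta_j^2)}{q_j}.$$
Divide by $\prod_{i\le j}(1+\alpha_i)$, sum over $j$, and use $H_J>0$:
$$H_0>\sum_{j=1}^J\epsilon\eta_j^2\Bigl(1-\frac{|\beta_j|}{q_j}-\sum_{i\le j}\alpha_i\Bigr)=:J\epsilon-\Xi.\tag{12}$$
A geometric sum gives $\sum_{i\le j}\epsilon/q_i\le2/q_j$. By the Minkowski and Hölder inequalities, with norms under $\mathbb P^x$,
$$\|\Xi\|_4\le\Bigl\|\sum_j\epsilon(\eta_j^2-1)\Bigr\|_4+C\sum_j\frac\epsilon{q_j}\le C(\epsilon\sqrt J+1).\tag{13}$$

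For the scheduled timetable, $J=K$, $\epsilon=y$ and $H_0=G-d$. So (12) says $\Xi>d$, while $\|\Xi\|_4\le C\omega$ by (4). Markov's inequality finishes this case.

**Adaptive timetable, after $T_1$.** Since $d\le T$, we may assume that $T$ exceeds a large absolute constant. We claim that the deficit just before $T_1$ exceeds $\sqrt T-\Xi'$, for a random variable with $\|\Xi'\|_4\le C\omega$.

If $K<T$, take $\Xi'=\sqrt T$ and use (4). If $K\ge T$, use (12) and (13) with $J=\lfloor K/\sqrt T\rfloor-1\ge K/(2\sqrt T)$ and $\Delta=\sqrt T/J$. Then
$$0\le\sqrt T-J\epsilon\le\frac T{2J}\le\frac T{\sqrt K},\qquad\epsilon\sqrt J\le\sqrt{\frac TJ}\le\frac{2T}{\sqrt K}.$$
Since $T/\sqrt K\le C\omega$ by (4), the claim follows.

**Adaptive timetable, before $T_1$.** Here $q\ge e^{\sqrt T/2}$ and $H\le T$. We have $|\beta|/q=|b-x|/a$, and Doob's inequality gives $\mathbb E^x\max_{s\le T_1}(|\beta|/q)^2\le4e^{-\sqrt T}$. So, outside an event of probability $CT^{-4}$, (10) shows that each recalculation lowers $H$ by at least $y(1-C/T)$.

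Let $\tilde B=B-\int H/(2q)\,ds$ on $[0,T_1]$, where the integral stops upon rejection or when $H\le0$. By Girsanov's theorem and Pinsker's inequality, $\tilde B$ is a Brownian motion under a measure $\mathbb Q$ within total variation $Te^{-\sqrt T/2}\le CT^{-4}$ of $\mathbb P^x$.

Drive (3) by $\tilde B$, starting from $0$ and resetting to $0$ whenever the square reaches $y$. Let $N$ be the number of resets before $T_1$, capped at $K_1$. By (11), if there is no rejection, $N$ is the number of recalculations before $T_1$.

Under $\mathbb Q$, the gaps between resets are i.i.d. By (8), the mean exit time from a starting point $u$ is $M(y)-M(u^2)$. So the gaps have mean $M(y)$ and, by Kac's moment formula, fourth moment at most $24M(y)^4$. Since $K_1M(y)\le T_1$, the fourth-moment bound for their sum gives
$$\mathbb Q\{K_1-N>j\}\le CK^2/j^4\quad\text{for integers }j\ge1.\tag{14}$$

**Combining the phases.** We have $Ny\le T$ and $K_1y\ge G-\sqrt T-y$. Outside the exceptional event, no rejection implies $G-d-Ny+C>\sqrt T-\Xi'$, and therefore
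$$d<(K_1-N)y+\Xi'+y+C .$$
We may assume that $d/\omega$ is large. Then $(K_1-N)y\ge d/3$ or $\Xi'\ge d/3$. By (14), (4) and Markov's inequality, the total probability is at most $C(\omega/d)^4+CT^{-4}$. This suffices, because $d\le T$. ∎

We now return to the data. Call $\sqrt n(\mu-m)/\sigma$ the *coordinate* of the candidate $m$.

**Lemma 8.** *Let $\hat\sigma\to\sigma$.*

1. *For finitely many candidates with converging coordinates, the outcomes of Algorithm 1 converge jointly in law to the outcomes of the Brownian games with the limiting drifts, driven by one Brownian motion.*
2. *The probability that some candidate with coordinate above $h_1$ survives tends to 0 as $n\to\infty$ and then $h_1\to\infty$.*

*Proof.* For item 1, let $\xi_i=(X_i-m)/(\hat\sigma\sqrt n)$. By Donsker's theorem, the law of large numbers and Skorokhod's representation, we may assume that the partial sums of $\xi_i$ and $\xi_i^2$ converge uniformly to $Y_t$ and $t$. A stretch with constant $\lambda$ then adds $\lambda\Delta Y-\lambda^2\Delta t/2+o(1)$ to the log-wealth, uniformly over stretches and bounded $\lambda$.

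In the limit, each stretch ends at a fixed time or when $Y$ hits one of the smooth curves $R=0$, $v=\pm\sqrt y$. Almost surely, Brownian motion crosses such a curve immediately after hitting it, and does not hit it at a prescribed time. The latter also excludes ties, because two of these curves meet at most once. By induction over the at most $K+1$ stretches, the times, the bets and the outcome converge.

For item 2, let $O_n$ be the oscillation of the partial sums of $(X_i-\mu)/(\hat\sigma\sqrt n)$, which is bounded in probability. Take a surviving $m\le\mu$ and consider the first $\lfloor n/2\rfloor$ rounds. A stretch that starts from $R$ uses $\lambda\in[\sqrt{2R},2\sqrt R]$, and its sum $\Delta Y=\sum\xi_i$ is at least $-O_n$. If $\ell\le\frac12$, the inequality $\log(1+r)\ge r-r^2$ for $|r|\le\frac12$ shows that its final value $R'$ satisfies
$$0<R'\le R-\lambda\Delta Y+\lambda^2/\hat\sigma^2 .$$
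By induction, every $R$ and every $\Delta Y$ is bounded by a function of $(K,\delta,\hat\sigma,O_n)$ that does not depend on $m$. In particular $\ell\le\frac12$ throughout, with probability tending to 1. But the sums $\Delta Y$ add up to at least $h_1\sigma/(3\hat\sigma)-O_n$, which is impossible for large $h_1$. ∎

*Proof of Theorem 2.* Condition on $\hat\sigma$. If $\hat m>\mu$, then the smallest grid point above $\mu$ was rejected. The bets are nonnegative, so its wealth is a supermartingale. Ville's inequality gives the coverage.

Let $g=\omega/a$ and $x_1=a-G/(2a)$, and fix $h$. Passing to subsequences, we may assume that $\hat\sigma\to\sigma$ and that the largest grid coordinate not exceeding $h$ converges to some $h_0\in[h-g,h]$. We have $\mu-\hat m\le h\sigma/\sqrt n$ if this candidate and all those with larger coordinates are rejected. By Lemma 8, it suffices to show that the Brownian games with drifts $h_0+kg$, $k\ge0$, all reject with probability at least $\frac12$.

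Let $x\sim N(h_0,1)$ be the endpoint in the game $k=0$. Given $x$, the $k$th game has law $\mathbb P^{x+kg}$. For $x\ge x_1+g$, Proposition 7 bounds the probability that some game fails to reject by
$$C\sum_{k\ge0}\Bigl(\frac g{x+kg-x_1}\Bigr)^4\le C\Bigl(\frac g{x-x_1}\Bigr)^3 .$$
So the unconditional probability is at most $\Phi(x_1+g-h_0)+Cg$.

Take $h=x_1+C_1g$ with $C_1$ a large absolute constant. If $\delta$ is below a small absolute constant, then $g$ is small and the last bound is at most $\frac12$. Moreover, $h^2\le a^2-G+C\omega\le z^2+D+C\omega$. For the remaining $\delta$, take $h=a+g$, which is bounded, and use the first claim of Proposition 7.

The same argument for the single candidate with coordinate $h$, with $\hat\sigma=\sigma$, gives $w_K\le h$. ∎

## C Proof of Theorem 4

Here the constants may depend on $\delta$. Since $w_K$ is nonincreasing in $K$ and at most $a$, it suffices to treat large $K$.

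In the Brownian game, let $p=\delta W$, absorbed at 0 and 1. Define
$$r=\Phi^{-1}(p),\qquad\psi=\varphi/\Phi,\qquad\lambda^*=\psi(r)/\sqrt\tau,\qquad\varrho=\lambda/\lambda^*,\qquad V=\Phi(r+h\sqrt\tau).$$
Itô's formula gives $dr=\varrho\,dY/\sqrt\tau+r\varrho^2dt/(2\tau)$. Applying it again to the bounded process $V$, we get for every stopping time $\nu\le1$
$$\mathbb EV_\nu=\Phi(h-z)-\mathbb E\int_0^\nu\frac{h\,\varphi(r+h\sqrt\tau)}{2\sqrt\tau}(\varrho-1)^2dt,\tag{15}$$
where the integrand is zero after absorption. The rejection probability is $\mathbb Ep_1=\mathbb EV_1$.

**Lower bound.** It suffices to treat adaptive strategies. Apply Lemma 6, and use Brownian scaling to map time $1+\epsilon_n$ to 1. The drift, which we still denote by $h_n$, tends to $h$. So $\pi_n(h)\le\Phi(h-z)-\varepsilon+o(1)$, where $\varepsilon\in[0,1]$ is the last term of (15) at $\nu=1$. This excludes $h<z$. It remains to prove $\varepsilon\ge c/K-o(1)$ for $h\in[z,z+1]$.

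The process $Z=z+\sqrt\tau\,r$ starts at 0 and satisfies
$$dZ=\varrho\,dY+\frac r{2\sqrt\tau}(\varrho^2-1)\,dt .$$
Let $\nu$ be the minimum of $\frac12$ and the first time at which $|Z|=1$. Before $\nu$, $r$ is bounded. So (15), the Cauchy–Schwarz inequality and Doob's inequality give
$$\mathbb E\int_0^\nu(\varrho-1)^2dt\le C\varepsilon,\qquad\mathbb E\max_{t\le\nu}|Z_t-Y_t|\le C\sqrt\varepsilon .$$
Write $\lambda^*_t=F(t,Z_t)$, where $F(t,\xi)=\psi((\xi-z)/\sqrt\tau)/\sqrt\tau$. On $[0,\frac12]\times[-1,1]$, $F$ is smooth and $\partial_\xi F\le-c$.

The event $\max_{t\le1/2}|Y_t|\le\frac12$ has probability at least some $2c_0>0$. We may assume that $\varepsilon$ is small. By Markov's inequality, with probability at least $c_0$ this event holds, $\nu=\frac12$, and $\int_0^{1/2}(\lambda_t-F(t,Y_t))^2dt\le C\varepsilon$. By item 3 of Lemma 6, with probability at least $c_0-o(1)$ we then also have
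$$\int_0^{1/2}\bigl(\bar\lambda_t-F(t,Y_t)\bigr)^2dt\le C\varepsilon+o(1).\tag{16}$$

Split $[0,\frac12]$ into $4K$ cells $I$ of length $\Delta=1/(8K)$. A cell on which $\bar\lambda$ is constant contributes to (16) at least
$$\frac1{2\Delta}\iint_{I^2}\bigl(F(t,Y_t)-F(t',Y_{t'})\bigr)^2\ge c\Delta^2Q_I-C\Delta^3,$$
where $Q_I=\Delta^{-3}\iint_{I^2}(Y_t-Y_{t'}-h_n(t-t'))^2$.

The $Q_I$ are i.i.d. and positive, and their law does not depend on $K$ or $n$. Choose $c_1>0$ with $\mathbb P\{Q_I\ge c_1\}\ge\frac34$. For large $K$, with probability at least $1-c_0/2$, at least $2K$ cells have $Q_I\ge c_1$. On at least $K$ of them, $\bar\lambda$ is constant. This event intersects the one on which (16) holds, so $C\varepsilon+o(1)\ge c/K$.

**Upper bound.** Let $h\in[z,z+1]$. Set the bet when the remaining time is $\tau_k=(k/K)^4$, for $k=K,K-1,\dots,k_0=\lceil\sqrt K\rceil$. If $k>k_0$ and $|r|\le\log K$, use the current value of $\lambda^*$. Otherwise stop betting for good. Stopping forfeits $V-p=\Phi(r+h\sqrt\tau)-\Phi(r)\le C/K$.

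The stretch that starts at $\tau_k$ has length at most $\epsilon_k\tau_k$, where $\epsilon_k=4/k\le4/\sqrt K$. Let $r_0$ be the initial value of $r$ on this stretch, and let $\Delta Y$ be the running increment of $Y$. By the reflection principle, the probability that $|\Delta Y|$ reaches $\sqrt{\epsilon_k\tau_k}\log K$ on some stretch is at most $1/K$. Let $\nu$ be the first time at which this happens or betting stops. Then the rejection probability is at least $\mathbb EV_\nu-C/K$.

Before $\nu$, the quantity $\chi=|\Delta Y|/\sqrt{\tau_k}+\epsilon_k$ is at most $CK^{-1/4}\log K$. We use the standard bounds $\psi(r)\le1+|r|$ and $|(\log\psi)'(r)|=r+\psi(r)\le1+|r|$. The first gives
$$\Bigl|\int_{r_0}^r\psi\Bigr|=|\Delta\log p|\le\psi(r_0)(1+|r_0|)\chi .$$
Since $(1+|r_0|)^2\chi$ is small, the second gives
$$|r-r_0|\le C(1+|r_0|)\chi,\qquad|\varrho-1|\le C(1+|r_0|)^2\chi .$$
Now $\varphi(r+h\sqrt\tau)(1+|r_0|)^4\le C$ and $\mathbb E\chi^2\le C\epsilon_k$. So the stretch contributes at most $C\sqrt{\tau_k}\,\epsilon_k^2\le C/K^2$ to the last term of (15).

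Summing over the stretches, the rejection probability is at least $\Phi(h-z)-C/K$. This is at least $\frac12$ for $h=z+C_\delta/K$. The strategy is scheduled, and the proof of item 1 of Lemma 8 transfers it to the data with $\ell=\lambda/(\sigma\sqrt n)$, because $|r|=\log K$ has probability zero at each recalculation. ∎
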